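# Sharp collinearity limits of multi-stage reweighted $L_1$ identification for stochastic systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Two-stage weighted $L_1$ algorithms are known to find the zero coefficients of a stochastic system in finitely many steps when $\kappa(n)r_n\to0$. Here $\kappa(n)=\lambda_{\max}(n)/\lambda_{\min}(n)$ is the condition number of the information matrix, and $r_n^2=\log\lambda_{\max}(n)/\lambda_{\min}(n)$. This paper determines how far that requirement can be relaxed, in fixed dimension with martingale difference noise and adapted regressors. First, with reciprocal weights and suitable tuning, $K\ge2$ stages suffice when $\kappa(n)r_n^{2(K-1)}\to0$. Second, if there are $z$ zero coefficients and the weights carry no offset, $z+1$ stages suffice under the Lai–Wei condition $r_n\to0$ alone. Both results are sharp among tunings whose stages stay near the true parameter and whose quadratic penalties have bounded condition number, even if the tuning uses the true parameter. For $2\le K\le z$, we construct feedback systems on which all such tunings fail although $\kappa(n)r_n^{2(K-1)}$ is bounded. Under the Lai–Wei condition alone, $K\le z$ stages can fail for every fixed positive nonincreasing weight function. An open-loop FIR example shows that the exponent is also sharp without feedback.

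***Index Terms*—** Stochastic system, sparse identification, collinearity, reweighted $L_1$ regularization, lower bound.

## I. Introduction

Deciding which coefficients of a model vanish is a basic task in system identification and statistics. A common approach computes a preliminary estimate and then solves an $L_1$-penalized problem whose weights are the reciprocals of that estimate. Under feedback or trending inputs, the information matrix can become increasingly ill-conditioned, and it is then important to know how much collinearity reweighting can withstand.

In statistics, this approach is represented by the adaptive LASSO [2] and the adaptive elastic net [3], with iterated versions in [4]–[6]. For the capped $L_1$ penalty, [7] bounded the number of stages under restricted-isometry-type conditions. For given weights, [8] derived an eigenvalue criterion that excludes false selections and showed by an example that it is tight. The closest precedent for the phenomenon studied here is [9]. It found that the adaptive LASSO can retain irrelevant cointegrated regressors, and removed them by a second round of selection.

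For stochastic systems with arbitrary adapted regressors, Zhao, Yin and Bai [10] proved finite-step recovery of the zero set under

$$\kappa(n)r_n=\frac{\lambda_{\max}(n)}{\lambda_{\min}(n)}\sqrt{\frac{\log\lambda_{\max}(n)}{\lambda_{\min}(n)}}\to0. \tag{1}$$

Guo, Wang, Zhao and Zhang [1] added a quadratic penalty and a regularized first stage to cope with collinearity. Their set convergence theorem also assumes (1). In contrast, least squares (LS) is consistent under the Lai–Wei condition $r_n\to0$ [11], and thresholding LS recovers the zero set under that condition [12]. These results do not say how much of the gap is caused by the proofs and how much by reweighting itself.

This paper answers that question for any number of stages. The main contributions are:

- With weights $|\cdot|^{-\gamma}$, $\gamma\ge1$, suitably tuned $K$ stages recover the zero set if $\kappa(n)r_n^{2(\gamma+\cdots+\gamma^{K-1})}\to0$. In particular, the algorithms of [1] and [10] need only $\kappa(n)r_n^2\to0$ after retuning. This two-stage case is close in spirit to the criterion of [8].
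- Without offsets, $z+1$ stages suffice under the Lai–Wei condition alone, where $z$ is the number of zero coefficients. The reason is that the spurious parts of successive stages are linearly independent.
- Both statements have matching lower bounds, which hold simultaneously for all tunings whose stages stay near the true parameter and whose quadratic penalties have bounded condition number. For reciprocal weights and $\lambda_{\max}(n)=O(\lambda_{\min}(n)^a)$, the least sufficient number $K\ge2$ of stages is exactly $\min\{\lfloor a\rfloor,z\}+1$.

The lower bounds concern reweighted $L_1$ methods. They do not apply to thresholding, or to weights that vanish on large coefficients.

Section II describes the model and the algorithm. Section III proves the recovery results, and Section IV proves the lower bounds. Section V gives the open-loop example, and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbf e_i$ is the $i$th unit vector. For a vector $x$, $x(j)$ is its $j$th entry and $x_J$ is its restriction to an index set $J$. Vectors in $\mathbb R^J$ are extended by zeros when needed. We write $f\asymp g$ if $f=O(g)$ and $g=O(f)$.

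## II. Problem formulation and algorithm design

### A. Problem formulation

We study the system

$$y_{k+1}=\theta^\top\varphi_k+w_{k+1},\qquad k\ge1, \tag{2}$$

where $\theta\in\mathbb R^p\setminus\{0\}$ and $p$ is fixed. Let $A^*=\{j:\theta(j)=0\}$ and $z=|A^*|\ge1$. Let $S$ be the complement of $A^*$, and $\theta_{\min}=\min_{j\in S}|\theta(j)|$. Put

$$G_n=\sum_{k=1}^n\varphi_k\varphi_k^\top,\qquad M_n=\sum_{k=1}^n\varphi_kw_{k+1}.$$

The extreme eigenvalues of $G_n$ are $\lambda_{\max}(n)$ and $\lambda_{\min}(n)$, and

$$\kappa(n)=\frac{\lambda_{\max}(n)}{\lambda_{\min}(n)},\qquad r_n=\sqrt{\frac{\log\lambda_{\max}(n)}{\lambda_{\min}(n)}}.$$

**Assumptions.** Let $\{\mathcal F_k\}$ be a filtration.

**(A1)** $\{w_k,\mathcal F_k\}$ is a martingale difference sequence, and $\sup_kE[|w_{k+1}|^{2+\delta}\mid\mathcal F_k]<\infty$ a.s. for some $\delta>0$.

**(A2)** Each $\varphi_k$ is $\mathcal F_k$-measurable.

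**(A3)** $\lambda_{\min}(n)\to\infty$ and $r_n\to0$ a.s.

Assumptions (A1) and (A2) are those of [1], and (A3) is the Lai–Wei condition.

### B. Research motivation

Suppose that several irrelevant regressors are nearly collinear. A preliminary estimate errs mainly along their least excited combination, and this error determines the next weights. Those weights suppress that combination, but may be too small to suppress a more strongly excited one.

Raising the penalty need not help. It also shrinks the relevant coefficients, and the irrelevant regressors are then used to compensate. A stage may therefore replace one spurious component by a smaller one. We ask how many times this can happen.

### C. Multi-stage reweighted algorithm

Fix $K\ge2$ and a nonincreasing weight function $W:(0,\infty)\to(0,\infty)$. Set $W(0)=\lim_{x\downarrow0}W(x)$, which may be infinite. We consider times at which $G_n$ is nonsingular, and often omit $n$ from the notation.

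**Algorithm 1** ($K$-stage reweighting)

*Step 0.* Choose penalty levels $\mu_t\ge0$, matrices $Q_t\succeq0$ and offsets $\varepsilon_t\in[0,1]$. Set $\omega_1(j)=1$ for all $j$.

*Step $t$* ($t=1,\dots,K$). Compute

$$\beta_t=\arg\min_\beta\Big\{\sum_{k=1}^n(y_{k+1}-\beta^\top\varphi_k)^2+2\mu_t\sum_{j=1}^p\omega_t(j)|\beta(j)|+\beta^\top Q_t\beta\Big\}, \tag{3}$$

and set $\omega_{t+1}(j)=W(|\beta_t(j)|+\varepsilon_t)$. An infinite weight means the constraint $\beta(j)=0$, with $\infty\cdot0=0$.

*Output.* $\widehat A_n=\{j:\beta_K(j)=0\}$.

*Remark 1:* The algorithm of [1] is the case $K=2$, $W(x)=1/x$, $2\mu_t=\lambda_{1n}^{(t)}$ and $Q_t=\lambda_{2n}P_n$, with the offset in [1, (7)]. The algorithm of [10] has in addition $\mu_1=0$ and $Q_t=0$.

Write $\Delta_t=\beta_t-\theta$ and $g_t=M_n-G_n\Delta_t$. At each coordinate with finite weight, optimality in (3) gives

$$g_t(j)-(Q_t\beta_t)(j)\in\mu_t\omega_t(j)\,\partial|\beta_t(j)|. \tag{4}$$

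Let $b_t=(\beta_t)_{A^*}$ be the spurious part of stage $t$, and let $d_t=\sum_{j\in A^*}\omega_t(j)|b_t(j)|$. If $\omega_t$ is finite on $S$, comparing $\beta_t$ with $\theta$ in (3) yields

$$\|G_n^{1/2}\Delta_t\|^2+2\mu_td_t\le2M_n^\top\Delta_t+2\mu_t\sum_{j\in S}\omega_t(j)|\Delta_t(j)|+2\|Q_t\|\|\theta\|\|\Delta_t\|. \tag{5}$$

**Conditions on regularization parameters.** For $\gamma\ge1$, define

$$\alpha_t=1+\gamma+\cdots+\gamma^{t-1},\qquad D_K(n)=\kappa(n)r_n^{2(\alpha_K-1)}=\frac{\lambda_{\max}(n)(\log\lambda_{\max}(n))^{\alpha_K-1}}{\lambda_{\min}(n)^{\alpha_K}}.$$

The recovery results use the following tuning, which can be computed from the regressors.

**(A4)** $W(x)=x^{-\gamma}$ with $\gamma\ge1$. With $\bar\mu=\lambda_{\min}(n)r_n$, almost surely $\mu_1=O(\bar\mu)$, $\mu_t\asymp\bar\mu$ for $t\ge2$, $\|Q_t\|=O(\bar\mu)$ and $\varepsilon_t=O(r_n^{\alpha_t})$.

## III. Sparse Identification with Several Stages

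**Theorem 1 (Set convergence):** Suppose that (A1)–(A4) hold and $D_K(n)\to0$ a.s. Then, almost surely, $\|\beta_K-\theta\|=O(r_n)$ and $\widehat A_n=A^*$ for all large $n$.

**Theorem 2 (Set convergence under the Lai–Wei condition):** Suppose that (A1)–(A4) hold, all offsets are zero, and $K\ge z+1$. Then the conclusions of Theorem 1 hold with no further condition on $\kappa(n)$. In particular, $K=p$ always suffices.

*Remark 2:* For the algorithm of [1], keep $\lambda_{1n}^{(1)}$ and $\lambda_{2n}$ as in [1, Remark 3], and take $\lambda_{1n}^{(2)}=\lambda_{1n}^{(1)}$. Its offset is then $O(r_n)$, so Theorem 1 replaces (1) by $\kappa(n)r_n^2\to0$. When $\lambda_{\max}(n)\asymp n$, the order that $\lambda_{\min}(n)$ must exceed drops from $n^{2/3}(\log n)^{1/3}$ to $(n\log n)^{1/2}$. With $K$ stages and $\gamma=1$, it drops to $n^{1/K}(\log n)^{1-1/K}$.

The proofs use one classical estimate and a consequence of it. Write $L=\log\lambda_{\max}(n)$, so that $L=\bar\mu r_n$ and $\bar\mu=\sqrt{\lambda_{\min}(n)L}$.

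**Lemma 1 [11]:** If (A1) and (A2) hold and $\lambda_{\min}(n)\to\infty$ a.s., then $\|G_n^{-1/2}M_n\|=O(\sqrt L)$ a.s.

**Lemma 2:** Under (A1)–(A4), almost surely, for each $t\le K$ the weights $\omega_t$ are $O(1)$ on $S$, and

$$\|G_n^{1/2}\Delta_t\|+\|G_n^{-1/2}g_t\|=O(\sqrt L),\qquad\|\Delta_t\|+d_t=O(r_n).$$

*Proof:* We use induction on $t$. The weights are bounded on $S$ because either $t=1$ or $\beta_{t-1}\to\theta$. By Lemma 1 and $\bar\mu\|\Delta_t\|\le\sqrt L\|G_n^{1/2}\Delta_t\|$, the right side of (5) is $O(\sqrt L)\|G_n^{1/2}\Delta_t\|$. This gives the bounds on $\Delta_t$ and $g_t$, and also $\mu_td_t=O(L)$. Hence $d_t=O(r_n)$ for $t\ge2$. Finally, $d_1=\|b_1\|_1=O(r_n)$. ∎

*Proof of Theorem 1.* By Lemma 2, $\|\beta_K-\theta\|=O(r_n)$, so eventually $\widehat A_n\subseteq A^*$. For $t\ge2$, the definition of $d_t$ gives

$$|b_t(j)|\le d_t\big(|b_{t-1}(j)|+\varepsilon_{t-1}\big)^\gamma. \tag{6}$$

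Since $\alpha_t=1+\gamma\alpha_{t-1}$, induction shows that $\|b_t\|=O(r_n^{\alpha_t})$. Therefore $1/\omega_K(j)=O(r_n^{\alpha_K-1})$ on $A^*$.

If $b_K(j)\ne0$, then (4) and Lemma 2 give

$$\mu_K\omega_K(j)\le\|g_K\|+\|Q_K\beta_K\|=O\big(\sqrt{\lambda_{\max}(n)L}\big),$$

so $\omega_K(j)=O(\sqrt{\kappa(n)})$. Multiplying the two bounds yields $1=O(\sqrt{D_K(n)})$, which is false for large $n$. ∎

*Proof of Theorem 2.* Again it suffices to show that $b_K=0$ eventually. Suppose that $n$ is large and $b_K\ne0$. We prove that $b_1,\dots,b_K\in\mathbb R^{A^*}$ are linearly independent, contradicting $K>z$.

Since the offsets vanish, $\gamma\ge1$ and $\|b_{t-1}\|\le1$, (6) gives $|b_t(j)|\le d_t|b_{t-1}(j)|$. In particular, every $b_t$ is nonzero and every $d_t$ is positive.

Let $\xi_1$ be the sign vector of $b_1$, and let $\xi_t=(g_t-Q_t\beta_t)_{A^*}/\mu_t$ for $t\ge2$. By (4), $|\xi_t(j)|\le\omega_t(j)$, and

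$$\xi_t^\top b_t=d_t,\qquad|\xi_t^\top b_s|\le d_td_{t+1}\cdots d_s\quad(s>t). \tag{7}$$

For $s<t$, write

$$\mu_t\xi_t^\top b_s=g_t^\top\Delta_s-(Q_t\beta_t)^\top\Delta_s-(g_t-Q_t\beta_t)_S^\top(\Delta_s)_S.$$

By Lemma 2 and the Cauchy–Schwarz inequality, the first term is $O(L)=O(\bar\mu r_n)$. By (4) and (A4), the other two are also $O(\bar\mu r_n)$. Thus, for large $n$,

$$d_t\le\tfrac19,\qquad|\xi_t^\top b_s|\le\tfrac19\quad(s<t). \tag{8}$$

Assume that $\sum_sc_sb_s=0$ with some $c_s\ne0$. Put $m_s=3^s|c_s|d_1\cdots d_s$, and choose $t$ maximizing $m_t$. Taking the inner product with $\xi_t$ and using (7) and (8), we get

$$|c_t|d_t\le\tfrac19\sum_{s<t}|c_s|+\sum_{s>t}|c_s|d_t\cdots d_s.$$

Multiply by $3^td_1\cdots d_{t-1}$. Since every $d_i\le1/9$, it follows that

$$m_t\le\sum_{s\ne t}3^{-|s-t|}m_s<m_t,$$

which is impossible. ∎

## IV. Lower Bounds under Increasing Collinearity

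### A. Limits of reweighting

A *run* is an execution of Algorithm 1 at a given time $n$, with any values of $\mu_t$, $Q_t$ and $\varepsilon_t$.

**Definition 1 (Admissible run):** Fix $\kappa_0\ge1$. A run is admissible if, for every $t\le K$,

$$\|\beta_t-\theta\|\le\frac{\theta_{\min}}{2\kappa_0},\qquad\lambda_{\max}(Q_t)\le\kappa_0\lambda_{\min}(Q_t).$$

A tuning rule is admissible if, for some deterministic $\kappa_0$, its runs are a.s. admissible for all large $n$.

*Remark 3:* Every rule with consistent stages and $Q_t$ equal to a nonnegative multiple of a fixed $P\succ0$ is admissible. The tuning values may depend on the data and even on $\theta$. Some restriction on $Q_t$ is then necessary, since otherwise it could penalize $A^*$ directly.

**Theorem 3 (Lower bounds):** Let $\theta\ne0$, $2\le K\le z$ and $\kappa_0\ge1$, and let the noise be i.i.d. $N(0,1)$. In each case below there are regressors satisfying (A2) and (A3) such that, almost surely, for infinitely many $n$, every admissible $K$-stage run has $\widehat A_n\ne A^*$.

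(a) $W(x)=x^{-\gamma}$ with $\gamma\ge1$. Here the regressors also satisfy $D_K(n)=O(1)$.

(b) $W$ is any fixed positive nonincreasing function.

By part (a), the condition $D_K(n)=o(1)$ in Theorem 1 cannot be weakened to $O(1)$. In particular, its power of the logarithm is exact. By part (b), no fixed weight function of this kind improves the stage count in Theorem 2.

**Corollary 1 (Exact number of stages):** Let $W(x)=1/x$ and $a\ge1$. Consider all systems with parameter $\theta$ that satisfy (A1)–(A3) and $\lambda_{\max}(n)=O(\lambda_{\min}(n)^a)$ a.s. The least $K\ge2$ for which an admissible tuning rule gives $\widehat A_n=A^*$ eventually a.s. on all of them is

$$K^*=\min\{\lfloor a\rfloor,z\}+1.$$

*Proof:* Here $\alpha_K=K$. If $K>a$, use Theorem 1, and if $K>z$, use Theorem 2, in both cases with $Q_t=0$ and zero offsets. Otherwise the system of Theorem 3(a) belongs to the class. ∎

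### B. A deterministic obstruction

The next lemma describes data on which $K$ stages must fail. The irrelevant regressors have $K$ separated levels of excitation. At each level, the noise and the shrinkage of the relevant coefficients push the estimate in the same direction. Put $\overline W(x)=\max\{1,1/x,W(x)\}$.

**Lemma 3:** Fix $\theta$, $W$, $\kappa_0$, a set $J\subseteq A^*$ of size $K\ge2$, numbers $\sigma_1,\dots,\sigma_K>0$, and vectors $v_1,\dots,v_K\in\mathbb R^J$ such that

$$\text{for each }t\le K,\text{ all }t\times t\text{ minors of }(v_1,\dots,v_t)\text{ are nonzero.} \tag{9}$$

Let $c_0\in(0,1]$ be sufficiently small, depending only on these data. On a given sample path, suppose that along a subsequence of $n$ there are numbers $\lambda>0$, $Z\ge1$, $\eta_1,\dots,\eta_K>0$ and matrices $H=(h_1,\dots,h_p)$, all depending on $n$, with the following properties.

**(B1)** $H^\top G_nH\to I_p$ and $\|H\|=O(\lambda^{-1/2})$.

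**(B2)** For $i>K$, $h_i$ vanishes on $J$. For $i\le K$, $h_i$ vanishes on $A^*\setminus J$, $(h_i)_J/\eta_i\to v_i$ and $\sqrt\lambda\,(h_i)_S\to-\sigma_i\theta_S$.

**(B3)** $\sqrt\lambda\,\eta_1\le c_0$ and $Z\eta_K=o(\eta_{K-1})$. For $i<K$, $\eta_{i+1}=o(\eta_i)$ and $\sqrt\lambda\,\eta_{i+1}\overline W(c_0Z\eta_i)\le c_0$.

**(B4)** The vector $\zeta=H^\top M_n$ satisfies $\|\zeta\|=O(Z)$, $\zeta(i)\ge Z/2$ for $i<K$, $\zeta(K)\ge1$, and $\zeta(i)=O(1)$ for $i>K$.

Then, for all large $n$ in the subsequence, every admissible $K$-stage run has $(\beta_K)_J\ne0$.

*Proof:* See the Appendix. ∎

### C. The feedback construction

To obtain the exact logarithm, we need $Z^2$ of order $\log\lambda_{\max}(n)$. The idea of making a regressor track past noise comes from the example of Lai and Wei [11]; see [13] for a related lower bound. Here it is arranged at $K-1$ prescribed levels at once.

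*Proof of Theorem 3.* Choose $J\subseteq A^*$ with $|J|=K$. Let $v_i=(1^{i-1},\dots,K^{i-1})^\top$ and $\sigma_i=1$. The minors in (9) are Vandermonde determinants, so Lemma 3 provides $c_0$. We divide time into epochs.

*Step 1 (Parameters).* Each epoch has deterministic parameters $\rho\in(0,1/2)$, an integer $T\ge1$, and $\tau_1,\dots,\tau_K>0$ with

$$\tau_1=c_0\rho,\qquad\tau_{i+1}\le\frac{c_0\rho}{\overline W(c_0\tau_i)},\qquad\tau_K\le2^{-4KT}\tau_{K-1}. \tag{10}$$

The middle inequality implies $\tau_{i+1}\le\rho\tau_i$.

For (a), take $\rho=2^{-4KT}$ and equality in the middle inequality. Then $\tau_K\asymp\rho^{\alpha_K}$.

For (b), choose $\rho$ first and define $\tau_1,\dots,\tau_{K-1}$ by equality. Then take $T$ so large that $\tau_{K-1}\ge2^{-T}$ and that $\tau_K=2^{-4KT}\tau_{K-1}$ satisfies (10).

In both cases set

$$Z=\sqrt T,\qquad\lambda=T/\rho^2,\qquad\eta_i=\tau_i/Z,\qquad\ell=\log(1/\rho).$$

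Along the epochs let $\rho\to0$ and $T\to\infty$. Take $T$ so large that $\lambda/\ell$ exceeds the total energy $\sum\|\varphi_k\|^2$ of all earlier epochs on every path. This is possible because each regressor below takes finitely many values. Condition (B3) follows from (10).

*Step 2 (Regressors).* Let $\theta,o_{K+2},\dots,o_p$ be a fixed basis of the vectors vanishing on $J$. Define an invertible matrix $\widetilde H$ by its columns:

$$\tilde h_i=\eta_iv_i-\frac{\theta}{\sqrt\lambda}\ \ (i\le K),\qquad\tilde h_{K+1}=\frac{\theta}{\sqrt\lambda},\qquad\tilde h_i=\frac{o_i}{\sqrt\lambda}\ \ (i>K+1).$$

An epoch has three phases.

In *Phase 0*, the regressor cycles $\lceil\lambda/\ell\rceil$ times through $\mathbf e_1,\dots,\mathbf e_p$.

*Phase 1* has $T'=(K-1)T$ steps. Denote its $k$th regressor by $\varphi_{[k]}$, the noise in the resulting output by $w_{[k]}$, and the sign of that noise by $s_k\in\{-1,1\}$. Put $i(k)=\lceil k/T\rceil$ and $c_T=\sqrt{3/(4T)}$. Define $\varphi_{[k]}$ by

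$$\widetilde H^\top\varphi_{[k]}=2^{k-2KT}(\mathbf e_K-\pi_k),\qquad\pi_k=c_T\sum_{l=1}^{k-1}2^{2KT-l}s_l\mathbf e_{i(l)}.$$

After this phase, let $\pi=\pi_{T'+1}$. Define $H$ by $h_i=\tilde h_i+\pi(i)\eta_Kv_K$ for $i<K$, and $h_i=\tilde h_i$ otherwise. Since $\eta_Kv_K=\tilde h_K+\tilde h_{K+1}$, the matrix $H$ is invertible and

$$H^\top\varphi_{[k]}=c_T\tilde s_k+2^{k-2KT}\mathbf e_K,\qquad\tilde s_k=\sum_{l=k}^{T'}2^{k-l}s_l\mathbf e_{i(l)}. \tag{11}$$

Moreover, $|\pi(i)|\eta_K/\eta_i\le2^{-2KT}$ for $i<K$. Hence (B2) and $\|H\|=O(\lambda^{-1/2})$ hold uniformly over sample paths.

In *Phase 2*, the vector $H^\top\varphi$ runs through a fixed orthonormal basis of $\operatorname{span}(\mathbf e_K,\dots,\mathbf e_p)$ whose last element is $(\mathbf e_K+\mathbf e_{K+1})/\sqrt2$.

Every regressor depends only on earlier noise, so (A2) holds.

*Step 3 (Failure at the ends of epochs).* The observations before Phase 1 have energy $O(\lambda/\ell)$. They contribute $O(1/\ell)$ to $H^\top G_nH$, and their contribution to $\zeta$ has second moment $O(1/\ell)$.

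Expand the sums over Phase 1 using (11). Cross terms belonging to different unordered pairs of indices are uncorrelated, and their coefficients decay geometrically. Their total variance is therefore $O(T)$. The diagonal terms then give, in probability,

$$c_T^2\sum_k\tilde s_k\tilde s_k^\top\to\sum_{i<K}\mathbf e_i\mathbf e_i^\top,\qquad\frac{c_T}{Z}\sum_k\tilde s_kw_{[k]}\to\frac{\sqrt3}{2}E|w_2|\sum_{i<K}\mathbf e_i.$$

The last constant exceeds $0.69$. The $\mathbf e_K$ terms in (11) are negligible, since $\sum_k2^{k-2KT}=O(2^{-KT})$.

Phase 2 adds $\sum_{i\ge K}\mathbf e_i\mathbf e_i^\top$ to $H^\top G_nH$. It adds a standard Gaussian vector $\chi$ to coordinates $K,\dots,p$ of $\zeta$, and these vectors are independent across epochs.

Pass to a deterministic subsequence of epochs along which all the preceding limits hold a.s. By the second Borel–Cantelli lemma, all entries of $\chi$ lie in $[2,3]$ in infinitely many of these epochs, a.s. At the ends of those epochs, (B1) and (B4) hold. Lemma 3 gives the asserted failure.

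*Step 4 (Excitation at all times).* The vectors $(h_i+h_{K+1})/\eta_i$ for $i\le K$, together with $\sqrt\lambda h_i$ for $i>K$, converge uniformly to a fixed basis. Also $\sqrt\lambda\le1/\eta_{K-1}$. Thus, with $\psi=H^\top\varphi$,

$$\|\varphi\|=O\big(|\psi(K)+\psi(K+1)|/\eta_K+\|\psi\|/\eta_{K-1}\big).$$

The last regressor of an epoch is therefore $O(1/\eta_K)$, and the other regressors of Phases 1 and 2 are $O(2^{-KT}/\eta_K)$. During these phases, before the last step,

$$\lambda_{\max}(n)=O(T4^{-KT}\eta_K^{-2}),\qquad\lambda_{\min}(n)\ge\lambda/\ell. \tag{12}$$

Next, $s_k\mathbf e_{i(k)}=\tilde s_k-\tilde s_{k+1}/2$, where $\tilde s_{T'+1}=0$. By the triangle inequality,

$$\sum_k\tilde s_k\tilde s_k^\top\succeq\tfrac49T\sum_{i<K}\mathbf e_i\mathbf e_i^\top$$

on every path. Hence $H^\top G_nH\succeq(\tfrac13-o(1))I_p$ at the last step, and there

$$\lambda_{\max}(n)=O(\eta_K^{-2}),\qquad1/\lambda_{\min}(n)=O(1/\lambda). \tag{13}$$

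In both cases $\log(1/\eta_K)=O(T)$. Thus (12) and (13) give $r_n^2=O(\rho^2\ell)\to0$. In case (a), $\eta_K^{-2}\asymp\lambda^{\alpha_K}/T^{\alpha_K-1}$ and $\ell=O(T)$, so they also give $D_K(n)=O(1)$.

It remains to consider Phase 0. Let $\lambda'$ and $\Lambda'$ be the extreme eigenvalues at the end of the previous epoch. When $m$ cycles have been completed,

$$\lambda_{\min}(n)\ge\lambda'+m,\qquad\lambda_{\max}(n)\le\Lambda'+m+1.$$

If $m\le\Lambda'$, then $r_n$ and $D_K(n)$ are at most constant multiples of their values at the end of that epoch. If $m>\Lambda'$, then $\kappa(n)\le3$ and $r_n^2\le\log(3m)/m$. This proves (A3), and also $D_K(n)=O(1)$ in case (a). ∎

*Remark 4:* The offset in [1] is eventually at least $r_n/2$. If it is retained, extra stages bring no worst-case improvement. To see this, take the system above with $K=2$, $\gamma=1$ and $c_0^2\le\|\theta\|/4$. At the failure times, $\theta^\top G_n\theta\sim\lambda$ and $\log\lambda_{\max}(n)\ge T$. Hence $r_n/2\ge\|\theta\|\rho/4\ge c_0Z\eta_1$. Every stage using such an offset has weights at most $\overline W(c_0Z\eta_1)$, so the last-stage argument in the Appendix shows that it fails in any admissible run.

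## V. An Open-Loop Example

Feedback was used to match the logarithm. The exponent of $\lambda_{\min}(n)$ is already sharp for an FIR system with deterministic trending inputs.

**Theorem 4:** Let $W(x)=1/x$, $K\ge2$, $a>K$ and $\kappa_0\ge1$. Let the noise be i.i.d. $N(0,1)$, and take

$$\varphi_k=(\sqrt k,u_k,u_{k-1},\dots,u_{k-K+1})^\top,\qquad u_k=(k+K)^{a-1/2},\qquad\theta=\mathbf e_1.$$

Then $\lambda_{\min}(n)\asymp n^2$ and $\lambda_{\max}(n)\asymp n^{2a}$. Almost surely, for infinitely many $n$, every admissible $K$-stage run has $\widehat A_n\ne A^*$. In contrast, $K+1$ stages tuned as in Theorem 2 give $\widehat A_n=A^*$ eventually a.s.

*Proof:* Take $J=A^*$, and let $v_i\in\mathbb R^J$ be the coefficient vector of $(1-x)^{K-i}$. A vector $b\in\operatorname{span}(v_1,\dots,v_t)$ satisfies $\sum_jb(j)j^l=0$ for $0\le l<K-t$. If it is nonzero, it therefore has at least $K-t+1$ nonzero entries. This proves (9).

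Put $\nu_0=1/2$, and for $1\le i\le K$ put $\nu_i=a-K+i-1/2$ and $\eta_i=n^{-\nu_i-1/2}$. The number $v_i^\top\varphi_k$ is the $(K-i)$th backward difference of $u_k$. It is asymptotic to $C_ik^{\nu_i}$ for some $C_i>0$. With $f_0=\theta/n$ and $f_i=\eta_iv_i/C_i$, we obtain

$$f_i^\top G_nf_j\to\frac1{\nu_i+\nu_j+1}.$$

The $\nu_i$ are distinct, so the limit is a positive definite Cauchy matrix, all of whose minors are nonzero.

Apply Gram–Schmidt with respect to this limit, in the order $f_0,f_K,\dots,f_1$. This gives $h_{K+1}=\sqrt2f_0$ and

$$h_i=-\sigma_if_0+\sum_{l=i}^KU_{li}f_l\qquad(i\le K),$$

with constant coefficients, $U_{ii}\ne0$ and $H^\top G_nH\to I_p$. If $\sigma_i=0$, the Cauchy submatrix with rows $0,i+1,\dots,K$ and columns $i,\dots,K$ would be singular. Changing the sign of $h_i$ if necessary, we may thus assume $\sigma_i>0$.

Conditions (B1) and (B2) now hold with $\lambda=n^2$ and with each $v_i$ replaced by a nonzero multiple. Since $\|H\|\asymp1/n$ and $\operatorname{tr}G_n\asymp n^{2a}$, the eigenvalue claims follow. Take $c_0$ from Lemma 3 and let $Z=c_0^{-2}$. Then (B3) follows from $n\eta_1=n^{K-a}\to0$ and $\eta_{i+1}=\eta_i/n$.

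Finally, $\zeta=H^\top M_n$ converges in distribution to $N(0,I_p)$. By the reverse Fatou lemma, it has a cluster point in $[Z+1,Z+2]^p$ with positive probability. Because $H\to0$, this event is unchanged when finitely many noise values are altered. By Kolmogorov's zero–one law, it has probability one. Hence (B4) holds along a subsequence a.s., and Lemma 3 applies. The last assertion is Theorem 2 with $z=K$. ∎

## VI. Conclusion

This paper has determined the worst-case collinearity that admissibly tuned reweighted $L_1$ identification can tolerate. With reciprocal weights and $2\le K\le z$, the condition $\lambda_{\max}(n)(\log\lambda_{\max}(n))^{K-1}=o(\lambda_{\min}(n)^K)$ is sufficient, and its $O$-version is not. The case $K=2$ gives the limit for the algorithms of [1] and [10]. With $z+1$ stages and no offsets, the Lai–Wei condition suffices. Exact collinearity, growing dimension, and runs with inconsistent intermediate stages are not covered here.

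## Appendix

*Proof of Lemma 3.* The constants $c_1$ and $C_1,C_2,C_3$ below depend only on the fixed data of the lemma, and not on $c_0$. The $O$ and $o$ terms may depend on the subsequence, but are uniform over admissible runs.

Write $\hat v_i=(h_i)_J/\eta_i$. By (9) and (B2), for large $n$ all $t\times t$ submatrices of $(\hat v_1,\dots,\hat v_t)$ have inverses bounded in terms of the fixed data.

*Step 1 (Estimates for one stage).* Consider stage $t$, and omit its index from $\beta,g,\mu,\omega,Q$. Put

$$F=(\mu+\|Q\|)/\sqrt\lambda,\qquad\beta-\theta=Hx,\qquad B=H^\top G_nH.$$

By admissibility, $\beta$ has the signs of $\theta$ on $S$. The weights on $S$ either equal $1$ or lie in $[W(2\|\theta\|+1),W(\theta_{\min}/2)]$. Also $\theta^\top Q\beta\ge\|Q\|\|\theta\|^2/(2\kappa_0)$. Hence (4) gives $\|g_S\|=O(\sqrt\lambda F)$, while

$$\theta^\top g=\mu\sum_{j\in S}\omega(j)|\theta(j)|+\theta^\top Q\beta$$

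is at least a fixed positive multiple of $\sqrt\lambda F$. By (B2), there is $c_1>0$ such that, for $i\le K$ and large $n$,

$$c_1F\le-(h_i)_S^\top g_S=O(F). \tag{14}$$

Inequality (5) and (B1) give $x^\top Bx\le2\zeta^\top x+O(F)\|x\|$. By (B2), $\beta_J=\sum_{i\le K}x(i)\eta_i\hat v_i$, so $\beta_J=0$ forces $x(1)=\cdots=x(K)=0$. Using (B4), we conclude that

$$\|x\|=O(Z+F)\ \text{ always},\qquad\|x\|=O(1+F)\ \text{ if }\beta_J=0. \tag{15}$$

Let $R_i=\eta_i\hat v_i^\top g_J$. The identity $H^\top g=\zeta-Bx$ reads

$$(Bx)(i)=\zeta(i)-(h_i)_S^\top g_S-R_i\qquad(i\le K). \tag{16}$$

In particular, $R_i=O(Z+F)$ for all $i\le K$.

*Step 2 (The induction hypothesis).* Let $C_1=1+2\|\theta\|$. We prove that at each stage $t$ there is a set $N\subset J$ with $|N|=t-1$ such that

$$\eta_t|g(j)|\le C_1c_0F\qquad(j\in J\setminus N). \tag{17}$$

For $t=1$, (4) gives $|g(j)|\le C_1\sqrt\lambda F$, so (17) follows from (B3).

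Assume (17) at stage $t$. By (9), there is a vector $v=\hat v_t+\sum_{i<t}q_i\hat v_i$ that vanishes on $N$, with the $q_i$ bounded in terms of the fixed data. Then

$$\eta_tv^\top g_J=R_t+\sum_{i<t}q_i\frac{\eta_t}{\eta_i}R_i.$$

By (17), the left side is at most $C_2c_0F$ in absolute value. Require $C_2c_0\le c_1/2$. Together with (14), (16) and $B\to I_p$, this yields

$$x(t)\ge\zeta(t)+\frac{c_1}{2}F-O\Big(\frac{\eta_t}{\eta_{t-1}}(Z+F)\Big)-o(\|x\|), \tag{18}$$

where the $O$ term is absent for $t=1$.

*Step 3 (Passing to the next stage).* Let $t<K$. By (18), (15), (B3) and (B4), we have $x(t)\ge(Z+c_1F)/3$ for large $n$. For any $N'\subset J$ with $|N'|=t$,

$$\beta_{N'}=\sum_{i\le t}x(i)\eta_i(\hat v_i)_{N'}+O\big(\eta_{t+1}(Z+F)\big).$$

Inverting the $t\times t$ matrix in this relation gives

$$\max_{j\in N'}|\beta(j)|\ge\eta_t\Big(\frac{x(t)}{C_3}-o(Z+F)\Big)\ge\frac{Z\eta_t}{4C_3}.$$

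Require $c_0\le1/(4C_3)$. Then at most $t-1$ indices $j\in J$ have $|\beta_t(j)|<c_0Z\eta_t$. Let $N\subset J$ be a set of size $t$ containing them.

For $j\in J\setminus N$, the next weight is at most $\overline W(c_0Z\eta_t)$, whatever the offset. At stage $t+1$, with its own value of $F$, (4) therefore gives

$$|g(j)|\le C_1\sqrt\lambda\,F\,\overline W(c_0Z\eta_t)\qquad(j\in J\setminus N).$$

By (B3), this implies (17) at stage $t+1$.

*Step 4 (The last stage).* By induction, (18) holds for $t=K$. Suppose that $(\beta_K)_J=0$. Then $x(K)=0$, and $\|x\|=O(1+F)$ by (15). Since $Z\eta_K=o(\eta_{K-1})$ and $\zeta(K)\ge1$, inequality (18) becomes

$$0\ge1+\frac{c_1}{2}F-o(1+F).$$

This is false for large $n$, uniformly in $F\ge0$. Hence $(\beta_K)_J\ne0$. ∎
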